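# Is It Memory or Is It Heterogeneity: Optimal Tests of the Markov Order When Every Subject Has Its Own Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

A test of the Markov assumption on pooled trajectories can reject because subjects remember their past, or merely because they differ. We ask what it costs to tell the two apart when states are continuous and each subject has its own unknown smooth transition density. We construct a test of order $k$ against memory that has a common direction across subjects, and prove that it is minimax optimal in both the number of trajectories $n$ and their length $T$. For $k\le 2$, heterogeneity does not change the rate, even when $T$ is bounded. For $k\ge 3$, it slows the rate exactly when $T$ is below an explicit power of $n$.

## 1 Introduction

Most reinforcement learning (RL) algorithms take as input a state that satisfies the Markov assumption (MA). Shi et al. (2020) proposed to build such a state by concatenating past measurements until their forward-backward test stops rejecting. Their null hypothesis is that a single Markov decision process (MDP) generates all trajectories.

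This null can fail for two reasons. A subject's next state may depend on older measurements. Alternatively, every subject may follow an MDP, but not the same one. The Tiger experiment of Shi et al. is of the second kind: given the tiger's position, the observations are independent, yet the pooled process has no finite order. The first reason calls for a longer state and the second for a personalized policy. This paper determines how much data it takes to separate them.

### 1.1 Contributions and advances of our test

First, we give a test of order $k$ that is valid when each subject has its own transition density, behavior policy and initial law. The number of subject types is unrestricted. The test needs only $T\ge 8k+9$, so it applies when no subject's dynamics can be estimated consistently.

Second, we find the minimax separation rate. For $d$-dimensional states and $\beta$-Hölder transitions it is $\rho_{n,T}=\max(\rho_1,\rho_2)$, where
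$$
\rho_1=(nT)^{-\frac{2\beta}{4\beta+(k+2)d}},\qquad \rho_2=(nT^2)^{-\frac{4\beta}{8\beta+(3k+2)d}}. \tag{1}
$$
The upper and lower bounds match up to constants.

Third, we show that the rate for identical subjects is $\rho_1$. Heterogeneity therefore matters exactly when $\rho_2>\rho_1$, that is, when
$$
T<n^{\frac{(k-2)d}{8\beta+(k+6)d}}. \tag{2}
$$
This never happens for $k\le2$, although there are $n$ infinite-dimensional nuisance parameters. It does happen in short panels for every $k\ge3$.

### 1.2 Related work

Nonparametric tests of MA include Aït-Sahalia et al. (2010), Chen and Hong (2012), Shi et al. (2020) and Zhou et al. (2023). All have one transition law under the null. Hu et al. (2022) allow heterogeneity in RL, but assume MA and finitely many clusters.

Separating state dependence from heterogeneity is a classical problem for discrete outcomes (Heckman, 1981). The closest results are those of Chamberlain (1985) and Quintana and Newton (1998), who remove subject-specific binary transition matrices by conditioning on transition counts. See also Browning and Carro (2014) and Dano et al. (2026). The underlying symmetry is the block-switch invariance of Diaconis and Freedman (1980), and our Theorem 1 is a version of it. That symmetry requires exact returns to a state, which continuous trajectories never make. Honoré and Kyriazidou (2000) match continuous covariates approximately, but their outcomes are discrete and their dynamics parametric.

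The rate $\rho_1$ has the usual form for nonparametric testing (Ingster and Suslina, 2003). Neykov et al. (2021) obtain minimax rates for conditional independence from i.i.d. data. Our multiscale truncation draws on Smolyak (1963), Kerkyacharian and Picard (1996) and Robins et al. (2008). Hiding a signal in a product of two random perturbations is an idea of Robins et al. (2009). To our knowledge, the test, the rate $\rho_2$ and the transition (2) are new.

### 1.3 Organization of the paper

Section 2 defines the model. Section 3 presents the test and its optimality, and Section 4 applies it to order selection. The longer proofs are in the appendix.

## 2 Model setup

### 2.1 Subject-specific MDPs

We observe state-action pairs $X_{j,t}\in\mathbb X=[0,1]^d\times\mathcal A$ for $1\le j\le n$ and $0\le t\le T$, with $\mathcal A$ finite. Integrals, densities and the $L^2$ norm $\|\cdot\|$ refer to the uniform probability measure on powers of $\mathbb X$.

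Fix $k\ge1$. Subjects are independent, and subject $j$ has an unobserved type $\theta_j=(\nu_j,p_j)$ drawn from an unknown population $G$. Given a type $(\nu,p)$, the first $k+1$ observations have the arbitrary law $\nu$. The trajectory then continues as a chain of order $k+1$ with transition density $p(z|x,y)$. Here $z\in\mathbb X$ is the next observation, $y\in\mathbb X^k$ holds the last $k$ observations, and $x\in\mathbb X$ is the one before them. We impose two conditions, with $\beta>0$ and $M\ge2$ fixed.

(C1) Each subject's behavior policy is time-invariant and uses at most the current state and the preceding $k$ state-action pairs.

(C2) For every type, $p\ge M^{-1}$, and for fixed actions $p$ has $\beta$-Hölder norm at most $M$ in its state arguments. In particular, $p\le M$.

Condition (C1) serves only for interpretation. Under it, $p$ is free of $x$ exactly when the subject's environment is a $k$-th order MDP.

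### 2.2 Hypotheses

We measure a subject's memory by the cross-product difference
$$
D_p(x,x',y,z,z')=p(z|x,y)\,p(z'|x',y)-p(z'|x,y)\,p(z|x',y).
$$
Let $\bar p(z|y)=\int p(z|x,y)\,dx$ be the closest transition density of order $k$. Integrating $D_p$ over $z'$ gives the first inequality below, and the triangle inequality gives the second:
$$
\sqrt2\,\|p-\bar p\|\le\|D_p\|\le2\sqrt2M\,\|p-\bar p\|. \tag{3}
$$

Put $\delta(G)=\|\mathbb E_GD_p\|$. Call $G$ *concordant* if $|\mathbb E_GD_p|=\mathbb E_G|D_p|$ almost everywhere. This means that the older observation does not move the odds in opposite directions for different subjects. For a fixed $M_1\ge2$, we test

- $\mathcal H_0$: $D_p\equiv0$ for $G$-almost every type, against
- $\mathcal H_1(\rho)$: $G$ is concordant, $\delta(G)\ge\rho$, and $\mathbb E_G\|D_p\|^2\le M_1\delta(G)^2$.

The last requirement prevents memory from being confined to a vanishing fraction of subjects. Both side conditions hold when subjects are identical. With $M_1=M^8$, they also hold in the fixed-effects model
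$$
p_j(z|x,y)\propto q_j(y,z)\exp\{\phi(x,y,z)\},
$$
where $\phi$ is shared and the $q_j$ are subject-specific. This is a nonparametric version of Chamberlain's model. The null places no restriction on $G$ beyond (C1), (C2) and order $k$.

Fix $\alpha\in(0,1/2)$. Constants, including the generic constant $C$ and those implicit in $\asymp$, depend only on $\alpha,k,d,\beta,M,M_1$ and $|\mathcal A|$.

## 3 Testing the Markov assumption within subjects

### 3.1 A swap-based characterization of MA

Cut a trajectory into $N=\lfloor(T+1)/(4k+5)\rfloor\ge2$ consecutive windows. Window $i$ consists of, in order:

1. $k+1$ unused observations;
2. a block $U_i=(x,y,z)$ of length $k+2$;
3. $k+1$ unused observations;
4. a block $W_i=w$ of length $k+1$.

Write $V_i=(U_i,W_i)$. For a function $\phi$ on $\mathbb X^{k+2}$, define
$$
\nabla\phi(x,x',y,z,z')=\phi(x,y,z)+\phi(x',y,z')-\phi(x,y,z')-\phi(x',y,z).
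$$
The adjoint $\nabla^*$ maps a function of $(x,x',y,z,z')$ to a signed sum of four of its marginals. It has norm at most $4$.

Let $F_\theta$ be the continuous joint density of $(V_i,V_{i'})$ under type $\theta$, averaged over $i<i'$. We restrict it to pairs of windows that agree in $y$ and in $w$, and set
$$
\Delta_\theta=\nabla^*\!\int F_\theta(x,y,z,w;\,x',y,z',w)\,dw. \tag{4}
$$

**Theorem 1.** *Assume (C2). Then $\|\Delta_\theta\|\le C\|D_p\|$ for every type. If $G$ is concordant, then $\|\mathbb E_G\Delta_\theta\|\ge C^{-1}\delta(G)$.*

**Proof.** The blocks $(x,y)$, $(y,z)$ and $w$ have length $k+1$. By the Markov property of order $k+1$, the density of $(V_i,V_{i'})$ is
$$
q_1(x,y)\,p(z|x,y)\,q_2(w|y,z)\,q_3(x',y'|w)\,p(z'|x',y')\,q_2(w'|y',z').
$$
Each $q_l$ is continuous and lies in $[M^{-k-1},M^{k+1}]$. The same $q_2$ appears twice by time homogeneity.

The integral in (4) therefore equals $\omega_\theta\,p(z|x,y)p(z'|x',y)$, where the weight $\omega_\theta$ lies in $[C^{-1},C]$ and is symmetric in $(z,z')$. Since $\nabla\phi$ is antisymmetric in $(z,z')$,
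$$
\langle\Delta_\theta,\phi\rangle=\tfrac12\int\omega_\theta D_p\,\nabla\phi .
$$
This proves the first claim.

For the second, take $\phi=\mathbb E_G\log p$ and $\phi_0=\iint\nabla\phi\,dx'dz'$, so that $\nabla\phi_0=\nabla\phi$. By the mean value theorem, $\nabla\log p=\lambda_pD_p$ with $M^{-2}\le\lambda_p\le M^2$. Concordance gives $\|\phi_0\|\le\|\nabla\phi\|\le M^2\delta(G)$ and
$$
\langle\mathbb E_G\Delta_\theta,\phi_0\rangle=\tfrac12\int\mathbb E_G(\omega_\theta D_p)\,\mathbb E_G(\lambda_pD_p)\ge C^{-1}\delta(G)^2 .
$$
The Cauchy–Schwarz inequality finishes the proof. ∎

The quantity $\Delta_\theta$ is linear in the law of the trajectory. The null restriction $\Delta_\theta=0$ thus survives averaging over subjects, unlike the forward-backward estimating equation.

### 3.2 Multiscale matching

Exact matches in (4) have probability zero. Coarse matching leaves a bias, and fine matching leaves few pairs. We combine all resolutions, and estimate fewer coefficients from the finer matches.

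A level-$\ell$ cell is a dyadic cube of side $2^{-\ell}$ in the state coordinates, together with fixed values of the actions. Let $\Pi_\ell$ be the orthogonal projection onto functions that are polynomials of coordinatewise degree at most $\lceil\beta\rceil$ on each such cell. Let $K_\ell$ be its kernel, and set $\Pi_{-1}=0$ and $K_{-1}=0$. Define $\bar\Pi_\ell$ in the same way with degree $2\lceil\beta\rceil$. A superscript indicates that a projection acts on one argument only.

For a function $\psi$ of $y$, put
$$
J_\ell\psi(y,y')=K_\ell(y,y')\{\psi(y)+\psi(y')\}-\int K_\ell(y,v)\psi(v)K_\ell(v,y')\,dv .
$$
Its matching error is a product of two approximation errors:
$$
\iint J_\ell\psi(y,y')f(y)f'(y')\,dy\,dy'=\int\psi\,\{ff'-(f-\Pi_\ell f)(f'-\Pi_\ell f')\}. \tag{5}
$$
For integers $b,c\ge0$, define a function of two windows by
$$
H_{b,c}[\phi]=\{(J_b-J_{b-1})\nabla\phi\}(y,y')\cdot(K_c-K_{c-1})(w,w'),
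$$
where $J_\ell$ acts on the $y$ argument of $\nabla\phi$.

We next choose which coefficients to estimate. Define $L$ by $2^{-\beta L}=\rho_{n,T}$, and let
$$
\tau=\frac1{2k+4},\qquad L_c=L-(2-\tau)c,\qquad \mathcal I=\{(b,c):b,c\ge0,\ 2b\le L_c\}.
$$
For $(b,c)\in\mathcal I$ write $r=L_c/2-b$. Given a constant $b_0$, set
$$
(m,m')=\begin{cases}(\lceil L_c\rceil,\ \lceil L_c\rceil),&b<b_0,\\ (\lceil L_c/2+(1+\tau)r\rceil,\ \lceil L_c/2+\tau r\rceil),&b\ge b_0.\end{cases} \tag{6}
$$
Let $Q_{m'}=(I-\bar\Pi^x_{m'})(I-\bar\Pi^z_{m'})$ and $P_{b,c}=\bar\Pi_m(I-Q_{m'})$. Then $P_{b,c}$ is an orthogonal projection on $L^2(\mathbb X^{k+2})$, of rank at most $C2^{d\{(k+1)m+m'\}}$. Let $\mathcal E_{b,c}$ be an orthonormal basis of its range.

> **Algorithm 1 (Multiscale swap test).**
>
> **Input:** the data, $k$, $\beta$, and constants $b_0$, $C_\alpha$.
>
> **Step 1:** Extract the windows $V_{j,1},\dots,V_{j,N}$ of each subject $j$.
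>
> **Step 2:** Compute
> $$\widehat\Delta_j=\sum_{(b,c)\in\mathcal I}\ \sum_{e\in\mathcal E_{b,c}}\Big\{\binom N2^{-1}\sum_{i<i'}H_{b,c}[e](V_{j,i},V_{j,i'})\Big\}\,e .$$
>
> **Step 3:** Compute $\widehat S=\{n(n-1)\}^{-1}\sum_{j\ne j'}\langle\widehat\Delta_j,\widehat\Delta_{j'}\rangle$.
>
> **Reject** $\mathcal H_0$ if $\widehat S>C_\alpha\rho_{n,T}^2$.

### 3.3 Bidirectional minimax rates

The next two results are nonasymptotic, and put no restriction on the relative growth of $n$ and $T$.

**Theorem 2.** *Assume (C1), (C2) and $T\ge8k+9$. There are constants $b_0,C_\alpha,C^*,n_0$ such that Algorithm 1 rejects*

*(i) with probability at most $\alpha$, for every $G\in\mathcal H_0$ and $n\ge2$;*

*(ii) with probability at least $1-\alpha$, for every $G\in\mathcal H_1(C^*\rho_{n,T})$ and $n\ge n_0$.*

Let $\rho^*_{\rm het}$ be the infimum of the $\rho$ for which some test has level $\alpha$ on $\mathcal H_0$ and power at least $1-\alpha$ on $\mathcal H_1(\rho)$. Define $\rho^*_{\rm hom}$ in the same way, with $G$ restricted to point masses under both hypotheses.

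**Theorem 3.** *For all $n\ge n_0$ and $T\ge8k+9$,*
$$
\rho^*_{\rm het}\asymp\max(\rho_1,\rho_2),\qquad \rho^*_{\rm hom}\asymp\rho_1 .
$$

The term $\rho_2$ arises because heterogeneity can hide memory. At resolution $h$, a subject may have one effect of size $h^\beta$ linking $x$ to $y$, and another linking $y$ to $z$. If their signs are correlated across subjects, the product survives pooling and can cancel real memory of size $h^{2\beta}$. Only returns of one subject to the same cell of $y$ reveal the cancellation, and there are about $nT^2h^{kd}$ of them. The signal lies in a space of dimension about $h^{-(k+2)d}$. Balancing $h^{4\beta}\cdot nT^2h^{kd}$ against $h^{-(k+2)d/2}$ gives $h^{2\beta}=\rho_2$.

Some agreement between subjects is needed for these rates. If each subject's memory has an independent random direction, no test detects $\|D_p\|$ of a small constant times $(nT^2)^{-\beta/(4\beta+(k+2)d)}$; see Part 1 of Appendix A.2.

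Our results concern rates. Algorithm 1 uses $\beta$ and the class constants, its critical value is conservative, and we do not claim that the horizon $8k+9$ is minimal.

## 4 Model selection

Suppose that the state-action chains have order at most $k_{\max}$, and that the largest order in the population is $k_0\ge2$. Run Algorithm 1 for $k=k_{\max}-1,k_{\max}-2,\dots,1$. Report $k+1$ at the first rejection, and report $1$ if there is none.

The null holds for each $k\ge k_0$. Suppose that $n$ and $T$ meet the requirements of Theorem 2 at each stage, and that $G\in\mathcal H_1(C^*\rho_{n,T})$ at $k=k_0-1$. A union bound shows that $k_0$ is reported with probability at least $1-(k_{\max}-k_0+1)\alpha$. This holds even if the pooled process has infinite order.

## A Technical proofs

We use three standard properties of the projections. They also hold for $\bar\Pi_\ell$, and for projections acting on a subset of the arguments.

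- The kernel $K_\ell$ vanishes unless its arguments share a level-$\ell$ cell, and is bounded by $C$ divided by the measure of that cell.
- Consequently, $\|\Pi_\ell f\|_\infty\le C\|f\|_\infty$.
- By Taylor's theorem, $\|f-\Pi_\ell f\|_\infty\le C2^{-\beta\ell}$ for $\ell\ge-1$, whenever $f$ has bounded $\beta$-Hölder norm.

### A.1 Proof of Theorem 2

Write $\rho=\rho_{n,T}$. Let $\mu_\theta$ and $\Sigma_\theta$ be the mean and covariance operator of $\widehat\Delta_j$ given $\theta_j=\theta$. The proof has three steps. Step 1 shows that
$$
\|\mu_\theta-\Delta_\theta\|\le C\rho+C2^{-\beta b_0}\|D_p\|, \tag{7}
$$
with $C$ independent of $b_0$. Step 2 shows that, for fixed $b_0$, the Hilbert–Schmidt norm satisfies
$$
\|\Sigma_\theta\|_{\rm HS}\le Cn\rho^2. \tag{8}
$$
Step 3 combines these bounds with Theorem 1.

#### Step 1: bias

Define $\Delta_\theta^{b,c}$ by $\langle\Delta_\theta^{b,c},\phi\rangle=\int H_{b,c}[\phi]F_\theta$. Then $\mu_\theta=\sum_{\mathcal I}P_{b,c}\Delta_\theta^{b,c}$.

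**Lemma 1.** *We have $\Delta_\theta=\sum_{b,c\ge0}\Delta_\theta^{b,c}$. Moreover, for $m\ge b$ and $m'\ge0$,*
$$
\|\Delta_\theta^{b,c}\|\le C2^{-2\beta(b+c)}, \tag{9}
$$
$$
\|(I-\bar\Pi_m)\Delta_\theta^{b,c}\|\le C2^{-\beta(m+b+2c)}, \tag{10}
$$
$$
\|Q_{m'}\Delta_\theta^{b,c}\|\le C2^{-2\beta c}\big(2^{-2\beta m'}+2^{-\beta b}\|D_p\|\big). \tag{11}
$$

**Proof.** Fix $i<i'$ and condition on all observations outside $U_i,W_i,U_{i'},W_{i'}$. These four blocks avoid the initial $k+1$ observations and are separated by at least $k+1$ observations. A transition factor involves $k+2$ consecutive observations, so it meets at most one block.

The blocks are therefore conditionally independent. Call their densities $f,g,f',g'$. Each is a normalized product of at most $2k+3$ transition factors, and so has bounded Hölder norm by (C2). Since $F_\theta$ is a mixture of such product densities, it suffices to treat one product.

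Define
$$
h_\ell(x,x',y,z,z')=\{(I-\Pi^y_\ell)f\}(x,y,z)\cdot\{(I-\Pi^y_\ell)f'\}(x',y,z').
$$
By (5), the product density contributes $\gamma_c\nabla^*(h_{b-1}-h_b)$ to $\Delta^{b,c}_\theta$, where
$$
\gamma_c=\langle(\Pi_c-\Pi_{c-1})g,\ (\Pi_c-\Pi_{c-1})g'\rangle .
$$
We have $|\gamma_c|\le C2^{-2\beta c}$ and $\|h_\ell\|_\infty\le C2^{-2\beta\ell}$, which proves (9). The sum over $b$ and $c$ telescopes to $\langle g,g'\rangle\nabla^*h_{-1}$. This is (4) for the product density, so the series representation follows.

For the other two bounds, let $\ell\in\{b-1,b\}$. Replace $f,f'$ by $\Pi_mf,\Pi_mf'$ in $h_\ell$. In supremum norm, each factor changes by at most $C2^{-\beta m}$ and remains bounded by $C2^{-\beta b}$. So $h_\ell$ changes by at most $C2^{-\beta(m+b)}$. The new product is a polynomial of coordinatewise degree at most $2\lceil\beta\rceil$ on level-$m$ cells, and so are its marginals. This proves (10).

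The only transition factor involving both $x$ and $z$ is $p(z|x,y)$. Replace it by $\bar p(z|y)$ in $f$, without renormalizing, and do likewise in $f'$. The results have the form $f_1(x,y)f_2(y,z)$ and $f_3(x',y')f_4(y',z')$, with all four factors of bounded Hölder norm. By (3), they differ from $f$ and $f'$ by at most $C\|D_p\|$ in $L^2$.

Let $h^0_\ell$ be the corresponding version of $h_\ell$. Change one factor of $h_\ell$ at a time, bounding the change in $L^2$ and the other factor in supremum norm. This gives
$$
\|h_\ell-h_\ell^0\|\le C2^{-\beta b}\|D_p\| .
$$
In each of the four marginals forming $\nabla^*h^0_\ell$, the operator $Q_{m'}$ applies $I-\bar\Pi_{m'}$ to one of $x,x'$ and to one of $z,z'$. These operations commute with $\Pi^y_\ell$, and each of $x,z,x',z'$ enters through its own factor $f_l$. Two of the four factors are thus replaced by functions bounded by $C2^{-\beta m'}$. Hence $\|Q_{m'}\nabla^*h_\ell^0\|\le C2^{-2\beta m'}$, and (11) follows. ∎

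We now prove (7). Note that $I-P_{b,c}=(I-\bar\Pi_m)+\bar\Pi_mQ_{m'}$, and that the last term vanishes when $m'=m$. The levels in (6) satisfy $m\ge b$. Fix $c$ and sum the errors over three ranges of $b$.

- The omitted terms have $2b>L_c$. By (9), they contribute at most $C2^{-\beta(L_c+2c)}$.
- By (10), the retained terms with $b<b_0$ contribute at most $C2^{-\beta(L_c+2c)}\sum_b2^{-\beta b}$.
- The retained terms with $b\ge b_0$ have $\min(m+b,2m')\ge L_c+\tau r$. By (10) and (11), they contribute at most $C2^{-\beta(L_c+2c)}\sum_b2^{-\beta\tau r}+C2^{-\beta(b_0+2c)}\|D_p\|$.

The sums over $b$ are bounded geometric sums. Since $L_c+2c=L+\tau c$, summing over $c$ gives (7).

#### Step 2: variance

**Lemma 2.** *For every type and every $\phi$,*
$$
\operatorname{Var}_\theta\Big\{\binom N2^{-1}\sum_{i<i'}H_{b,c}[\phi](V_i,V_{i'})\Big\}\le C\|\phi\|^2\Big(\frac1N+\frac{2^{d\{kb+(k+1)c\}}}{N^2}\Big).
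$$

**Proof.** Write $H=H_{b,c}[\phi]$. Let $\iota(v,v')$ be the indicator that $y,y'$ share a cell of level $(b-1)_+$ and $w,w'$ share a cell of level $(c-1)_+$. Normalize it to integrate to one in either argument. The kernel bounds give $|H|\le C\Psi\iota$, where $\Psi$ is the sum of $|\nabla\phi|$ evaluated at $y$, evaluated at $y'$, and averaged over the cell of $y$.

We have $\int\Psi^2\iota\le C\|\phi\|^2$. By Jensen's inequality, both marginals of $|H|$ have $L^2$ norm at most $C\|\phi\|$, and hence $\int|H|\le C\|\phi\|$. Also,
$$
\|H\|^2\le C\|\iota\|_\infty\|\phi\|^2\le C2^{d\{kb+(k+1)c\}}\|\phi\|^2 .
$$

The sequence $(V_i)$ is a Markov chain whose initial and transition densities lie in $[C^{-1},C]$. By Doeblin's argument, the density of $V_{i'}$ given $V_i$ is uniformly within $C\varrho^{\,i'-i}$ of the marginal density of $V_{i'}$, for a constant $\varrho<1$.

Expand the variance as a sum of covariances between two index pairs. There are three cases.

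- *Identical pairs.* There are at most $N^2$, each contributing at most $C\|H\|^2$.
- *Pairs sharing one index.* There are at most $CN^3$. Each contributes at most $C\|\phi\|^2$, by the Cauchy–Schwarz inequality applied to the marginals of $|H|$.
- *Disjoint pairs at minimum distance $s$.* There are at most $CN^3$ for each $s$. We show that each contributes at most $C\varrho^s\|\phi\|^2$.

For the last case, factor in time order both the joint density of the four windows and the product of the two pair densities. The earliest window has the same factor in both. So does any window whose predecessor among the four is its own partner. For any other window, both factors are within $C\varrho^s$ of its marginal density. The two densities thus differ by at most $C\varrho^s$, and the covariance is at most $C\varrho^s(\int|H|)^2$.

Summing the three cases and dividing by $\binom N2^2$ proves the lemma. ∎

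Let $\Sigma_\theta^{b,c}$ be the covariance operator of the $(b,c)$ term of $\widehat\Delta_j$. Lemma 2 bounds its operator norm. By (6), its rank is at most $C2^{dR_{b,c}}$, where
$$
R_{b,c}=\begin{cases}(k+2)L_c,&b<b_0,\\ (k+2)L_c/2+(k+\tfrac32)r,&b\ge b_0.\end{cases}
$$
For a centered random element $Y$, the quantity $\|\operatorname{Cov}Y\|_{\rm HS}^{1/2}$ is the Schatten 4-norm of the map $\phi\mapsto\langle Y,\phi\rangle\in L^2(\mathbb P)$. It therefore obeys the triangle inequality. Since $N\asymp T$,
$$
\|\Sigma_\theta\|_{\rm HS}^{1/2}\le C\sum_{(b,c)\in\mathcal I}\Big(T^{-1/2}2^{dR_{b,c}/4}+T^{-1}2^{d\{R_{b,c}+2kb+2(k+1)c\}/4}\Big). \tag{12}
$$

Because $r\le L_c/2$, the first terms sum to at most $CT^{-1/2}2^{d(k+2)L/4}$.

For the second terms, put $k^*=\max\{k+2,(3k+2)/2\}$. When $b\ge b_0$,
$$
R_{b,c}+2kb=\tfrac{3k+2}{2}L_c-(k-\tfrac32)r .
$$
This has nonzero slope in $r$. It is at most $(3k+2)L_c/2$ if $k\ge2$, and at most $11L_c/4$ if $k=1$. Adding the boundedly many terms with $b<b_0$, we get
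$$
\sum_b2^{d(R_{b,c}+2kb)/4}\le C2^{dk^*L_c/4}.
$$
Moreover, $k^*L_c+2(k+1)c\le k^*L-3c/2$, so the sum over $c$ converges. Squaring (12) and using $T\ge1$,
$$
\|\Sigma_\theta\|_{\rm HS}\le C\big(T^{-1}2^{d(k+2)L/2}+T^{-2}2^{d(3k+2)L/4}\big).
$$
The first term in parentheses is at most $n\rho^2$ because $\rho\ge\rho_1$. The second is at most $n\rho^2$ because $\rho\ge\rho_2$. This proves (8).

#### Step 3: level and power

The $\widehat\Delta_j$ are i.i.d., with mean $\mu=\mathbb E_G\mu_\theta$ and covariance $\Sigma=\mathbb E_G\Sigma_\theta+\operatorname{Cov}_G(\mu_\theta)$. We have $\|\operatorname{Cov}_G(\mu_\theta)\|_{\rm HS}\le\mathbb E_G\|\mu_\theta\|^2$. By (7), (8) and Theorem 1,
$$
v:=\|\Sigma\|_{\rm HS}/n\le C\big(\rho^2+n^{-1}\mathbb E_G\|D_p\|^2\big).
$$
The Hoeffding decomposition gives $\mathbb E\widehat S=\|\mu\|^2$ and
$$
\operatorname{Var}\widehat S=\frac4n\langle\Sigma\mu,\mu\rangle+\frac{2\|\Sigma\|_{\rm HS}^2}{n(n-1)}\le4v\|\mu\|^2+4v^2 .
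$$

Under the alternative, $\mathbb E_G\|D_p\|\le\sqrt{M_1}\,\delta(G)$. By (7) and Theorem 1, we can fix $b_0$ so large that $\|\mu\|\ge C^{-1}\delta(G)-C\rho$ for every alternative.

Under $\mathcal H_0$, we have $\|\mu\|\le C\rho$ and $v\le C\rho^2$. Hence $\mathbb E\widehat S^2\le C\rho^4$, and (i) holds for a large enough $C_\alpha$.

Finally, let $G\in\mathcal H_1(C^*\rho)$ with $C^*$ large. Then $\|\mu\|^2\ge2C_\alpha\rho^2$ and $v/\|\mu\|^2\le C\{(C^*)^{-2}+n^{-1}\}$. By Chebyshev's inequality, the probability of not rejecting is at most
$$
16v/\|\mu\|^2+16v^2/\|\mu\|^4 .
$$
This is at most $\alpha$ once $C^*$ and $n_0$ are large enough, which proves (ii). ∎

### A.2 Proof of Theorem 3

Theorem 2 gives the upper bound on $\rho^*_{\rm het}$. Part 1 proves the lower bound $\rho_1$ for both problems. Part 2 proves the lower bound $\rho_2$ under heterogeneity. Part 3 proves the upper bound on $\rho^*_{\rm hom}$.

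For each lower bound, it suffices to find a null law and a mixture of alternative laws at total variation distance less than $1-2\alpha$. We write $\mathsf H^2=\int(\sqrt{d\mathbb P}-\sqrt{d\mathbb Q})^2$. We use the inequalities ${\rm TV}^2\le\mathsf H^2\le\chi^2$, and the subadditivity of $\mathsf H^2$ over product measures.

In both constructions, actions are uniform and have no effect, so we suppress them. Cut $[0,1]^d$ into congruent slabs $B_0,\dots,B_{k+1}$. For an integer $1/h$, divide each side of each slab into $1/h$ equal parts, giving $\kappa=h^{-d}$ boxes per slab.

Fix a nonzero smooth function $\psi$, compactly supported in $(0,1)^d$, with $\int\psi=0$ and $|\psi|\le1$. Put $s_\psi=\int\psi^2$, and let $\psi_I$ be the affine copy of $\psi$ on the box $I$. Set $\epsilon=\epsilon_0h^\beta$ for a small constant $\epsilon_0$. A sum of disjointly supported tensor products of these bumps, with coefficients bounded by $2\epsilon$, has Hölder norm at most $C\epsilon_0$. All transition densities below therefore satisfy (C2).

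#### Part 1: the lower bound $\rho_1$

Take $\nu$ uniform, and take $p\equiv1$ under the null. Let $J$ range over the $\kappa^{k+2}$ products of boxes in $B_0\times\dots\times B_{k+1}$, with tensor product bumps $\psi_J$. For uniform random signs $\xi=(\xi_J)$, give every subject the transition density
$$
p_\xi=1+\epsilon\sum_J\xi_J\psi_J .
$$
Here $\bar p_\xi=1$, so $\|D_{p_\xi}\|\asymp\epsilon$ by (3).

Condition on the slab containing each observation. A likelihood factor can differ from one only on a run $B_0,\dots,B_{k+1}$. Such runs cannot overlap, and each factor integrates to one. The slab labels thus have the same law under all hypotheses. If there are $N'\le nT$ runs, the conditional divergence of the mixture from the null satisfies
$$
1+\chi^2=\mathbb E_{\xi,\xi'}\Big(1+\epsilon^2s_\psi^{k+2}\,\frac{\xi\cdot\xi'}{\kappa^{k+2}}\Big)^{N'}\le\exp\Big\{\frac{(nT)^2\epsilon^4}{2\kappa^{k+2}}\Big\}.
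$$
Choose $1/h=\lceil(nT)^{2/(4\beta+(k+2)d)}\rceil$. Then $\chi^2\le e^{\epsilon_0^4/2}-1$ and $\epsilon\asymp\rho_1$. Hence $\rho^*_{\rm het}\ge\rho^*_{\rm hom}\ge C^{-1}\rho_1$.

If each subject draws its own $\xi$, the same calculation applies subject by subject and replaces $(nT)^2$ by $nT^2$. This proves the claim about independent directions in Section 3.3.

#### Part 2: the lower bound $\rho_2$

By Part 1 we may assume $\rho_2>\rho_1$, so that $k\ge3$. Define $h_*$ by $h_*^{2\beta}=\rho_2$, and let $1/h=\lceil1/h_*\rceil$. Then
$$
nT^2=h_*^{-4\beta-(3k+2)d/2},\qquad nT\ge h_*^{-4\beta-(k+2)d}.
$$
Dividing gives $T\le\kappa^{(k-2)/2}$. With $\lambda=T\kappa^{-k}$, it follows that
$$
\lambda\le\kappa^{-k/2-1},\qquad \eta:=n\epsilon^4\lambda^2/\kappa\le\epsilon_0^4\,\kappa^{-k/2}. \tag{13}
$$

**The populations.** Let $a$ range over the $\kappa^k$ products of boxes in $B_1\times\dots\times B_k$, with tensor product bumps $\psi_a(y)$. For signs $\xi\in\{\pm1\}^{2\kappa}$, put
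$$
g_\xi=\sum_{I\subset B_0}\xi_I\psi_I,\qquad f_\xi=\sum_{I\subset B_{k+1}}\xi_I\psi_I .
$$
A type is specified by a pair of functions $(g_a,f_a)$ for each $a$. Define two functions on $\mathbb X^{k+1}$ by
$$
e_1(x,y)=\sum_ag_a(x)\psi_a(y),\qquad e_2(y,z)=\sum_a\psi_a(y)f_a(z).
$$
Let $\nu$ have density $1+e_1$, and let
$$
p(z|x,y)=1+e_1(y,z)+\frac{e_2(y,z)}{1+e_1(x,y)} . \tag{14}
$$
Here $e_1(y,z)$ means $e_1$ evaluated at the $(k+1)$-tuple $(y,z)$. For the choices below, $e_1$ and $e_2$ have disjoint supports and integrate to zero in their last argument. So (14) is a transition density.

Under the null population, each subject makes an independent choice for each $a$. It draws fresh uniform signs $\xi$, and takes $(g_a,f_a)$ to be $(\sqrt2\epsilon g_\xi,0)$ or $(0,\sqrt2\epsilon f_\xi)$ with equal probability. Then $e_1(x,y)e_2(y,z)\equiv0$, so (14) is free of $x$.

An alternative population is indexed by sign vectors $(\xi_a)_a$, on which we put the uniform prior. Each subject draws independent uniform signs $\sigma_a$ and takes
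$$
(g_a,f_a)=\sigma_a\epsilon\,(g_{\xi_a},f_{\xi_a}).
$$
For $y\in a$ we have $e_1(y,z)=0$, and direct calculation gives
$$
D_p=-\frac{\epsilon^2\psi_a(y)^2\{g_{\xi_a}(x)-g_{\xi_a}(x')\}\{f_{\xi_a}(z)-f_{\xi_a}(z')\}}{\{1+e_1(x,y)\}\{1+e_1(x',y)\}} .
$$
For $y$ outside every $a$, we have $D_p=0$. The numerator is the same for all subjects, and the denominator lies in $[(1-\epsilon)^2,(1+\epsilon)^2]$. So the population is concordant, satisfies the moment condition for small $\epsilon_0$, and has $\delta(G)\asymp\epsilon^2\asymp\rho_2$.

**Reduction to independent visits.** Since $e_1$ and $e_2$ have disjoint supports, (14) equals
$$
\frac{1+e_1(y,z)}{1+e_1(x,y)}\,\{1+e_1(x,y)+e_2(y,z)\}.
$$
The ratios telescope along a path. The density of $X_{0:T}$ is therefore obtained by integrating an auxiliary variable $X_{T+1}$ out of
$$
\prod_{t=0}^{T-k}\{1+e_1(X_{t:t+k})+e_2(X_{t+1:t+k+1})\}. \tag{15}
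$$
Revealing $X_{T+1}$ can only help a test, so we work with (15).

Say that a *visit* to $a$ occurs at time $t$ if $X_{t+1:t+k}\in a$. Let $\mathcal L$ record the slab of every observation and the index $a$ of every visit. Only visits contribute nontrivial factors to (15). A visit involves $X_t$ only if $X_t\in B_0$, and involves $X_{t+k+1}$ only if $X_{t+k+1}\in B_{k+1}$.

Given $\mathcal L$, distinct factors thus involve disjoint coordinates, and each integrates to one. Hence $\mathcal L$ has the same law for every type as it has for i.i.d. uniform observations.

Given $\mathcal L$ and the type, the visits are independent. A visit to $a$ is a draw $o=(x,y,z)$ with density
$$
1+\psi_a(y)\{g_a(x)+f_a(z)\}
$$
relative to the uniform law on $B_0\times a\times B_{k+1}$, possibly with $x$ or $z$ deleted. This description uses $\int g_a=\int f_a=0$. We reveal the deleted coordinates too. All remaining observations are uniform in their slabs and carry no information.

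Let $r_{j,a}$ count the visits of subject $j$ to $a$. Visits occupy disjoint stretches of time, and each possible visit has probability at most $\kappa^{-k}$. A union bound gives
$$
\mathbb P(r_{j,a}=r)\le\lambda^r/r!. \tag{16}
$$

**The densities for one subject and one $a$.** Let $L^0_r$ be the joint density of $r$ visits under the null population. Under an alternative with $\xi_a=\xi$, the joint density is
$$
L_r^\xi=\frac12\sum_{\sigma=\pm1}\prod_{i=1}^r\{1+\sigma t_\xi(o_i)\},\qquad t_\xi=\epsilon\,\psi_a(y)\{g_\xi(x)+f_\xi(z)\}.
$$
Put $\bar L_r=\mathbb E_\xi L_r^\xi$. All three densities equal one for $r\le1$. Their linear terms vanish, so for $\epsilon\le1/4$ each is within $2^{r+2}\epsilon^2$ of one. Each is also at least $2^{-r}$.

For $r=2$, the factor $\sqrt2$ in the null population gives an exact match:
$$
L_2^0=\bar L_2=1+\epsilon^2\psi_a(y)\psi_a(y')\Big\{\sum_{I\subset B_0}\psi_I(x)\psi_I(x')+\sum_{I\subset B_{k+1}}\psi_I(z)\psi_I(z')\Big\}. \tag{17}
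$$

Given $\mathcal L$, the null law $\mathbb P_0$ has density $\prod_{j,a}L^0_{r_{j,a}}$. The mixture of alternatives $\mathbb P_1$ has density $\prod_a\mathbb E_\xi\prod_jL^\xi_{r_{j,a}}$. We compare both with the law $\bar{\mathbb P}$ that has the same distribution of $\mathcal L$ and conditional density $\prod_{j,a}\bar L_{r_{j,a}}$.

**From $\mathbb P_0$ to $\bar{\mathbb P}$.** By (17), only counts $r\ge3$ contribute. Subadditivity, (16) and (13) give
$$
\mathsf H^2(\mathbb P_0,\bar{\mathbb P})\le n\kappa^k\sum_{r\ge3}\frac{\lambda^r}{r!}C^r\epsilon^4\le Cn\kappa^k\lambda^3\epsilon^4=C\eta\,\kappa^{k+1}\lambda\le C\epsilon_0^4 .
$$

**From $\bar{\mathbb P}$ to $\mathbb P_1$.** For independent sign vectors $\xi,\xi'$, define
$$
\Gamma_r=\int\frac{(L_r^\xi-\bar L_r)(L_r^{\xi'}-\bar L_r)}{\bar L_r},\qquad \Gamma=\sum_r\mathbb P(r_{1,a}=r)\,\Gamma_r .
$$
Then $\mathbb E\Gamma=0$ and $1+\Gamma\ge0$. Given $\mathcal L$, the $\chi^2$ divergence for the factor $a$ is $\mathbb E_{\xi,\xi'}\prod_j(1+\Gamma_{r_{j,a}})-1$. The counts are i.i.d. over $j$, so
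$$
\mathsf H^2(\bar{\mathbb P},\mathbb P_1)\le\kappa^k\{\mathbb E_{\xi,\xi'}(1+\Gamma)^n-1\}. \tag{18}
$$

By (17), $\bar L_2=1$ unless $x,x'$ or $z,z'$ share a box. That event has measure at most $2/\kappa$. Therefore
$$
\Gamma_2=\langle t_\xi,t_{\xi'}\rangle^2+O(\epsilon^4/\kappa),\qquad \langle t_\xi,t_{\xi'}\rangle=\epsilon^2s_\psi^{k+1}\,\frac{\xi\cdot\xi'}{\kappa},
$$
where the inner product uses the uniform law on $B_0\times a\times B_{k+1}$. Also $\Gamma_0=\Gamma_1=0$, and $|\Gamma_r|\le C^r\epsilon^4$ for $r\ge3$.

Let $Z=1+(\xi\cdot\xi')^2/(2\kappa)$. Using (16) and $\lambda\le1/\kappa$,
$$
n|\Gamma|\le Cn\epsilon^4(\lambda^2Z/\kappa+\lambda^3)\le C\eta Z .
$$
The variable $\xi\cdot\xi'$ is a sum of $2\kappa$ independent signs, so $\mathbb Ee^{Z/4}\le2$. For small $\epsilon_0$, it follows that
$$
\mathbb E(1+\Gamma)^n\le\mathbb Ee^{n\Gamma}\le1+\mathbb E\{(n\Gamma)^2e^{n|\Gamma|}\}\le1+C\eta^2 .
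$$
By (18) and (13), $\mathsf H^2(\bar{\mathbb P},\mathbb P_1)\le C\epsilon_0^8$.

The triangle inequality now gives ${\rm TV}(\mathbb P_0,\mathbb P_1)\le C\epsilon_0^2$, which is below $1-2\alpha$ for small $\epsilon_0$. Hence $\rho^*_{\rm het}\ge C^{-1}\rho_2$.

#### Part 3: the upper bound for identical subjects

Suppose $G$ is a point mass. Form $n_0$ disjoint groups of $\lfloor n/n_0\rfloor$ subjects. List the windows of each group consecutively, and treat the group as one subject.

The preceding arguments apply to these longer sequences. In Theorem 1, for windows from different trajectories, $q_3$ becomes a marginal density and obeys the same bounds. The conditional independence used in Lemma 1 still holds. The windows still form a Markov chain with transition densities in $[C^{-1},C]$, and the proof of Lemma 2 does not require that chain to be time-homogeneous.

Theorem 2 therefore holds with $(n,T)$ replaced by $(n_0,T\lfloor n/n_0\rfloor)$. The resulting separation is at most a constant times
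$$
\max\Big\{(nT)^{-\frac{2\beta}{4\beta+(k+2)d}},\ (nT)^{-\frac{8\beta}{8\beta+(3k+2)d}}\Big\}=\rho_1 .
$$
Together with Part 1, this gives $\rho^*_{\rm hom}\asymp\rho_1$. ∎
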